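\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\CVaR{{\rm CVaR}}

\begin{document}

\title{Long-Run Values of CVaR and Dynamically Augmented CVaR for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper describes the optimal static Conditional Value-at-Risk (CVaR) and the optimal Dynamically augmented CVaR (DCVaR) of a finite Markov Decision Process (MDP) when the horizon tends to infinity or the discount factor tends to one. The description is uniform in the tail risk level and requires no ergodicity assumptions. For a fixed level, both normalized values converge, and the limits are given by linear programs of polynomial size. The game defining DCVaR has a uniform value, while for static CVaR there may be no single policy that is nearly optimal for all long horizons. For exponentially small levels, the two values have a common limit, which connects the almost sure average cost with the value of a mean payoff game. Thus the risk-level value iteration, although it does not compute static CVaR, is asymptotically exact whenever the level tends to zero. The main tool is a Laplace principle for arbitrary optimally controlled finite Markov chains.
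\end{abstract}

\section{Introduction}\label{s1}

Conditional Value-at-Risk (CVaR) at a tail risk level $\alpha$ is the mean of the worst $\alpha$-fraction of outcomes \cite{RU}. For a Markov Decision Process (MDP), the CVaR of the total cost is called the static CVaR. It is the expected cost when $\alpha=1$ and the worst-case cost when $\alpha=0$. In these two cases the behavior of optimal values over long horizons is classical: they converge, after normalization, to the values of an average-cost MDP \cite{Put} and of a mean payoff game \cite{ZP}. This paper describes what happens between the two cases.

B\"auerle and Ott \cite{BO} optimized static CVaR by adding the accumulated cost to the state. Chow et al.\ \cite{CTMP} added the tail risk level instead. This gives a game between the Decision Maker (DM) and Nature, called the Dynamically augmented Robust MDP (DRMDP) in \cite{FD}. Hau et al.\ \cite{Hau} showed that its value can be smaller than the optimal static CVaR; see also \cite{GD}. Feinberg and Ding \cite{FD} identified this value as the minimum of a time consistent objective, the Dynamically augmented CVaR (DCVaR). These papers fix the horizon or the discount factor. Convergence of the values is not automatic. The DRMDP has a continuum of states, so results for robust MDPs with finitely many states \cite{GPV} do not apply, and stochastic games with compact action sets need not have a limit value \cite{Vig}.

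Our first results concern a fixed level. We prove that both optimal values converge and compute the limits by linear programming. The closest earlier work is by K\v ret\'insk\'y and Meggendorfer \cite{KM}, who used end components and linear programming to optimize the CVaR of the pathwise average cost. We use the same decomposition, but both of our limits can be strictly smaller than that optimum. In particular, a DM who knows the horizon can do better in static CVaR than a DM who does not, however long the horizon is. For DCVaR this advantage disappears. The long-run CVaR of one-step costs \cite{XG} is a different criterion.

The main results concern levels that vanish as the horizon grows. Over $N$ steps, the passage from average to worst-case behavior takes place at levels $\alpha=e^{-\delta N}$. It is governed by the exponential decay of the smallest achievable tail probability. Such exponents have been studied for controlled i.i.d.\ processes \cite{Shi} and, by duality with risk-sensitive control \cite{HM}, for ergodic models; see, e.g., \cite{HNS}. For general finite MDPs the risk-sensitive growth rates exist (see \cite{AGGG} and the references there), but the duality fails. Even without control the rate function may be nonconvex \cite{Din}, and with control all Markov policies may be suboptimal (Example~\ref{ex2}). We prove a Laplace principle for every finite MDP. To our knowledge, even the existence of the limit was not known in this generality.

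The proof uses the scheme of Barles and Souganidis \cite{BS} and the doubling of variables of Crandall and Lions \cite{CL}. A similar rescaling of repeated games is due to Vieille \cite{Vie}. In homogenization of systems with fast switching \cite{MT}, the components have a common limit, and a cell problem provides a single limiting equation. Neither holds here. We use instead a family of inequalities indexed by partitions of the state space into three sets, and we show that these inequalities determine the limit.

Section~\ref{s2} contains definitions and basic estimates, and Section~\ref{s3} states the results. Section~\ref{s4} treats fixed levels. Section~\ref{s5} proves the Laplace principle, and Section~\ref{s6} proves the uniform asymptotic formula. Section~\ref{s7} gives an explicit formula for irreducible MDPs and two examples. Appendix~\ref{a1} collects the known facts that we use.

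\section{Preliminaries: CVaR, the DRMDP, and End Components}\label{s2}

Consider an MDP with a finite state space $\X$, finite action sets $A(x)$, transition probabilities $p(x'|x,a)$, and costs $c(x,a,x')$. After an affine change of costs, $0\le c\le1$. We write $c_t:=c(x_t,a_t,x_{t+1})$ and $Z_N:=\sum_{t<N}c_t$. Let $\Pi$ be the set of randomized history-dependent policies, and let $p_*$ be the smallest positive transition probability. For $\alpha\in(0,1]$,
\begin{equation}\label{cvar}
\CVaR_\alpha(Z)=\min_{\theta\in\R}\Big\{\theta+\frac{\E(Z-\theta)^+}{\alpha}\Big\}
=\max\Big\{\frac{\E[YZ]}{\alpha}:0\le Y\le1,\ \E Y=\alpha\Big\},
\end{equation}
and $\CVaR_0(Z):={\rm ess\,sup}\,Z$.

By \emph{weights} we mean a nonincreasing nonnegative sequence $w=(w_t)_{t\ge0}$ with sum 1. Let
\[
Z^w:=\sum_tw_tc_t,\qquad C^w(x,\alpha):=\inf_{\pi\in\Pi}\CVaR_\alpha(Z^w;P_x^\pi).
\]

We use the DRMDP in the equivalent form given in \cite[Theorem 4.2]{FD}. Its state is $(x_t,y_t)\in\X\times[0,1]$, and $y_0=\alpha$. The DM chooses $a_t$. Then Nature chooses numbers $y(x')\in[0,1]$ with $\sum_{x'}p(x'|x_t,a_t)y(x')=y_t$. The state $x_{t+1}$ is drawn from $p(\cdot|x_t,a_t)$, and $y_{t+1}:=y(x_{t+1})$. Thus $(y_t)$ is a bounded martingale, with a limit $y_\infty$. For $\alpha>0$ the DM pays
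\[
\frac1\alpha\E\sum_tw_ty_{t+1}c_t=\frac1\alpha\E[y_\infty Z^w].
\]
Let $v^w(x,\alpha)$ be the infimum over the DM's policies of the supremum of this payoff over Nature's policies, and let $v^w(x,0):=C^w(x,0)$. By \eqref{cvar}, $v^w\le C^w$.

Let $\omega(s)$, $s\ge0$, be one of the two functions $\mathbf 1\{s\le1\}$ and $e^{-s}$. For $\e>0$, the superscript $\e$ refers to the weights
\[
w^\e_t:=\int_{\e t}^{\e(t+1)}\omega(s)\,ds\le\e .
\]
For the first function and $\e=1/N$, we have $Z^\e=Z_N/N$. For the second, $Z^\e=(1-\beta)\sum_t\beta^tc_t$ with $\beta=e^{-\e}$. In these cases $v^\e$ is the normalized minimal DCVaR, which is computed by the value iteration of \cite{CTMP}; see \cite{FD}.

An \emph{end component} is a nonempty set of state-action pairs whose transitions stay among its states and connect them strongly. Maximal End Components (MECs) have disjoint state sets. Let $\X_0$ be the union of these sets. A pair $(x,a)$ is \emph{internal} if it belongs to a MEC. Each MEC is a communicating MDP. Hence there are functions $g:\X_0\to[0,1]$ and $h:\X_0\to\R$, with $g$ constant on each MEC, such that
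\begin{equation}\label{acoe}
g(x)+h(x)=\min_{a:\,(x,a)\ {\rm internal}}\ \sum_{x'}p(x'|x,a)[c(x,a,x')+h(x')],\qquad x\in\X_0;
\end{equation}
see \cite[Chapters 8 and 9]{Put}. Outside $\X_0$ we set $g:=1$ and $h:=0$. Let $\sigma$ be a nonrandomized stationary policy attaining the minimum on $\X_0$, and let $\Theta:=\{g(x):x\in\X\}$. The \emph{almost sure average cost} $\hat g(x)$ is the least $\theta\in\Theta$ such that some policy reaches the set $\{g\le\theta\}$ from $x$ with probability 1.

\begin{lemma}\label{lest}
There is a constant $K$, depending only on the MDP, with the following properties for all weights and all policies of the two players.

(i) $Z^w\ge\sum_tw_tg(x_t)-R$, where $R\ge0$ and $\E R\le K\sqrt{w_0}$. In addition, $\E\sum_tw_t\mathbf 1\{x_t\notin\X_0\}\le Kw_0$.

(ii) If the DM follows $\sigma$ from a finite stopping time $\tau$ on, then
\[
Z^w\le g(x_\tau)+w_0(\tau+K)+\Big|\sum_{t\ge\tau}w_td_t\Big|,
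\]
where $d_t$ are martingale differences with $|d_t|\le K$. The expectation of the last term is at most $K\sqrt{w_0}$.

(iii) If $x_0\in\X_0$ and the DM follows $\sigma$, then $\E|\sum_{t<n}w_t(c_t-g(x_0))|\le K\sqrt{w_0}$ for all $n$.
\end{lemma}
\begin{proof}
Let $d_t:=c_t+h(x_{t+1})-\sum_{x'}p(x'|x_t,a_t)[c(x_t,a_t,x')+h(x')]$. If $(x_t,a_t)$ is internal, then \eqref{acoe} gives
\[
c_t\ge g(x_t)+h(x_t)-h(x_{t+1})+d_t,
\]
with equality when $a_t=\sigma(x_t)$. At other steps the inequality holds up to $1+2\|h\|_\infty$, and the expected number of such steps is bounded by Lemma~\ref{lA1}. By summation by parts, any sum of $w_t(h(x_t)-h(x_{t+1}))$ over consecutive times is at most $2w_0\|h\|_\infty$ in absolute value. The martingale terms are bounded in $L^2$ by using $\sum_tw_t^2\le w_0$. Finally, the inequality in (ii) is trivial on $\{x_\tau\notin\X_0\}$, since $g(x_\tau)=1$ there.
\end{proof}

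\section{Formulation of the Main Results}\label{s3}

\begin{theorem}\label{TMAIN}
Fix a finite MDP, a state $x$, and one of the two functions $\omega$. There are continuous functions $\bar v(x,\cdot)$ and $\bar C(x,\cdot)$ on $[0,1]$ and a continuous nondecreasing function $\gamma(x,\cdot)$ on $[0,\infty]$, all equal to $\hat g(x)$ at $0$, such that
\begin{align*}
v^\e(x,\alpha)&=\bar v(x,\alpha)+\gamma\big(x,\e\log(1/\alpha)\big)-\hat g(x)+o(1),\\
C^\e(x,\alpha)&=\bar C(x,\alpha)+\gamma\big(x,\e\log(1/\alpha)\big)-\hat g(x)+o(1)
\end{align*}
as $\e\to0$, uniformly in $\alpha\in[0,1]$.
\end{theorem}

Thus the limits are $\bar v$ and $\bar C$ for a fixed $\alpha>0$, and both limits equal $\gamma(x,\delta)$ for $\alpha=e^{-\delta/\e}$, $\delta>0$. Taking $\alpha=0$ shows, by \cite{ZP}, that $\gamma(x,\infty)$ is the value of the mean payoff game in which Nature selects any transition having positive probability. In general we characterize $\gamma$ through a system of differential inequalities. We obtain a closed formula only in the case of Corollary~\ref{cerg}, and we do not estimate the $o(1)$ terms.

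The functions $\bar v$ and $\bar C$ are explicit. Consider variables $W(x,\theta)$, where $x\in\X$ and $\theta\in\Theta$. We maximize their sum subject to
\begin{equation}\label{lp}
W(x,\theta)\le(g(x)-\theta)^+,\qquad W(x,\theta)\le\sum_{x'}p(x'|x,a)W(x',\theta),\quad a\in A(x),
\end{equation}
and one of the following two sets of linear constraints.
\begin{itemize}
\item[(D)] For each $x$, the function $W(x,\cdot)$ is convex on $\Theta$, with difference quotients in $[-1,0]$.
\item[(S)] $(g(x)-\theta')W(x,\theta)\le(g(x)-\theta)W(x,\theta')$ for $x\in\X_0$ and $\theta'<\theta<g(x)$.
\end{itemize}

\begin{theorem}\label{TLP}
The two programs have unique optimal solutions $W^D$ and $W^S$. As $w_0\to0$,
\begin{align*}
v^w(x,\alpha)&\to\bar v(x,\alpha):=\min_{\theta\in\Theta}\{\theta+W^D(x,\theta)/\alpha\},\\
C^w(x,\alpha)&\to\bar C(x,\alpha):=\min_{\theta\in\Theta}\{\theta+W^S(x,\theta)/\alpha\},
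\end{align*}
uniformly on compact subsets of $\alpha\in(0,1]$. Moreover, $\bar v$ is the uniform value of the DRMDP: for each $\alpha,\eta>0$, each player has one policy that guarantees $\bar v(x,\alpha)$ up to $\eta$ for all weights with sufficiently small $w_0$.
\end{theorem}

The MECs and the function $g$ can be found in polynomial time \cite{BK,Put}, and the programs have at most $|\X|^2$ variables. This gives the following description of the gap found in \cite{Hau}.

\begin{corollary}
The gap $C^\e-v^\e$ converges uniformly in $\alpha\in[0,1]$ to $\bar C-\bar v$, which is computable in polynomial time for rational data. The gap tends to $0$ whenever $\e\to0$ and $\alpha\to0$, at any relative speed.
\end{corollary}

The existence of $\gamma$ rests on the next theorem. It allows vector costs, so it also applies to empirical frequencies of states and actions.

\begin{theorem}\label{TLAP}
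Consider a finite MDP with costs in $\R^d$. For every state $x$ and every Lipschitz function $\varphi:\R^d\to\R$, the limit
\[
\mathcal L(x,\varphi):=\lim_{\e\to0}\e\log\inf_{\pi\in\Pi}\E_x^\pi\exp\big(\varphi(Z^\e)/\e\big)
\]
exists.
\end{theorem}

\section{Properties of Values for a Fixed Tail Risk Level}\label{s4}

This section proves Theorem~\ref{TLP}. We start with the DRMDP. For a function $H$ on $\X\times[0,1]$ that is continuous and concave in $y$, let
\begin{align*}
T_aH(x,y)&:=\max\Big\{\sum_{x'}p(x'|x,a)H(x',y(x')):\ 0\le y(\cdot)\le1,\ \sum_{x'}p(x'|x,a)y(x')=y\Big\},\\
H^*(x,\theta)&:=\max_{0\le y\le1}\{H(x,y)-\theta y\}.
\end{align*}
The first maximum is the mass transfer problem of \cite[Section 6]{FD}. It is continuous and concave in $y$, and the definitions imply
\begin{equation}\label{conj}
(T_aH)^*(x,\theta)=\sum_{x'}p(x'|x,a)H^*(x',\theta).
\end{equation}
Define
\[
G_0(x,y):=yg(x),\qquad G_{n+1}(x,y):=\min\Big\{yg(x),\ \min_{a\in A(x)}T_aG_n(x,y)\Big\}.
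\]

\begin{lemma}\label{lD}
The functions $G_n$ decrease uniformly to a function $G$ such that $G\le G_0$ and $G\le T_aG$ for all $a$. The restriction $W^D$ of $G^*$ to $\X\times\Theta$ is the greatest function satisfying \eqref{lp} and {\rm(D)}, and $G(x,y)=\min_{\theta\in\Theta}\{\theta y+W^D(x,\theta)\}$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the class of functions that are concave and piecewise linear in $y$, with slopes in $\Theta$. A continuous concave function $H$ belongs to $\mathcal H$ exactly when $H^*(x,\cdot)$ is affine on each component of $\R\setminus\Theta$. In this case
\begin{equation}\label{inv}
H(x,y)=\min_{\theta\in\Theta}\{\theta y+H^*(x,\theta)\}.
\end{equation}
The class is preserved by minima and, in view of \eqref{conj}, by $T_a$. Thus $G_n\in\mathcal H$. These functions are nonnegative, 1-Lipschitz, and decreasing in $n$, so they converge uniformly. The two inequalities for $G$ and formula \eqref{inv} pass to the limit. By \eqref{conj}, $W^D$ satisfies \eqref{lp}, and (D) holds for every conjugate.

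Let $W$ be feasible. Then $W\le G_0^*$. Suppose that $W\le G_n^*$ on $\X\times\Theta$, and fix $(x,\theta_0)$. By (D), there is $y\in[0,1]$ such that $b:=W(x,\theta_0)+\theta_0y\le W(x,\theta)+\theta y$ for all $\theta\in\Theta$. Formulae \eqref{lp}, \eqref{conj}, and \eqref{inv} give $b\le yg(x)$ and $b\le T_aG_n(x,y)$ for all $a$. Hence $W(x,\theta_0)\le G_{n+1}(x,y)-\theta_0y\le G^*_{n+1}(x,\theta_0)$. By induction, $W\le W^D$.
\end{proof}

\begin{lemma}\label{lU}
Nature has a policy guaranteeing $\E[y_\infty Z^w]\ge G(x,\alpha)-K\sqrt{w_0}$ for all weights. For each $n$, the DM has a policy guaranteeing $\E[y_\infty Z^w]\le G_n(x,\alpha)+w_0(n+K)+K\sqrt{w_0}$ for all weights.
\end{lemma}
\begin{proof}
Let Nature use a Borel selection of maximizers in $T_{a_t}G(x_t,y_t)$. Then $G(x_t,y_t)$ is a submartingale, and
\[
\E[y_\infty g(x_t)]=\E[y_tg(x_t)]\ge\E G(x_t,y_t)\ge G(x,\alpha).
\]
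The first claim follows from Lemma~\ref{lest}(i), because $0\le y_\infty\le1$.

Let $\tau\le n$ be the first time $t$ when $G_{n-t}(x_t,y_t)=y_tg(x_t)$. Before $\tau$ the DM chooses actions minimizing $T_aG_{n-t-1}(x_t,y_t)$, and from $\tau$ on the DM follows $\sigma$. The process $G_{n-t}(x_t,y_t)$ stopped at $\tau$ is a supermartingale. Therefore $\E[y_\infty g(x_\tau)]=\E[y_\tau g(x_\tau)]\le G_n(x,\alpha)$, and Lemma~\ref{lest}(ii) applies.
\end{proof}

We turn to static CVaR. Constraint (S) expresses the option of spending a prescribed part of the total weight in a MEC before leaving it. For real $\theta$, let $W_0(x,\theta):=(g(x)-\theta)^+$. Let $W_{n+1}(x,\theta)$ be the minimum of $W_0(x,\theta)$, of the numbers $\sum_{x'}p(x'|x,a)W_n(x',\theta)$, $a\in A(x)$, and, if $x\in\X_0$ and $\theta<g(x)$, of
\begin{equation}\label{wait}
(g(x)-\theta)\inf_{\theta'\le\theta}\frac{W_n(x,\theta')}{g(x)-\theta'}.
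\end{equation}
This recursion is monotone. Hence $W_n$ decreases to the greatest function $W$ that satisfies \eqref{lp} and (S) for all real $\theta,\theta'$.

\begin{lemma}\label{lS}
Each function $W(x,\cdot)$ is nonnegative, nonincreasing, 1-Lipschitz, and concave between consecutive points of $\Theta$. It has slope $-1$ to the left of $\Theta$ and vanishes to the right of $\Theta$. The restriction $W^S$ of $W$ to $\X\times\Theta$ is the greatest function on this set satisfying \eqref{lp} and {\rm(S)}.
\end{lemma}
\begin{proof}
The listed properties hold for $W_0$ and are preserved by averages, minima, and limits. Suppose that they hold for $W_n$. The ratio in \eqref{wait} lies in $[0,1]$ and is nonincreasing to the left of $\Theta$. On an interval where $W_n(x,\cdot)$ is concave, the ratio attains its minimum at an endpoint. Thus the infimum is attained at $\theta'=\theta$ or at a point of $\Theta$. Between consecutive points of $\Theta$, expression \eqref{wait} is therefore the minimum of $W_n(x,\cdot)$ and finitely many affine functions with slopes in $[-1,0]$. The affine function associated with $\theta'\in\Theta$ agrees with $W_n(x,\cdot)$ at $\theta'$, so \eqref{wait} is continuous. It tends to 0 at $g(x)$. Hence the properties hold for $W_{n+1}$. The same argument shows that, on $\X\times\Theta$, the recursion uses only values on $\X\times\Theta$. This proves the last claim.
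\end{proof}

\begin{lemma}\label{lf}
Let $f^w(x,\theta):=\inf_{\pi\in\Pi}\E_x^\pi(Z^w-\theta)^+$. Then $f^w(x,\theta)\to W(x,\theta)$ as $w_0\to0$.
\end{lemma}
\begin{proof}
Let $f:=\limsup_{w_0\to0}f^w$. We show that $f$ satisfies \eqref{lp} and (S), which implies $f\le W$. All the functions $f^w$ are 1-Lipschitz in $\theta$. Lemma~\ref{lest}(ii) with $\tau=0$ gives the first inequality in \eqref{lp}. To obtain the second, choose $a$ at time 0 and continue nearly optimally for the weights $w_{t+1}/(1-w_0)$. The second inequality implies that $f(\cdot,\theta)$ is constant on each MEC, because the set where it is maximal on the MEC is closed under internal transitions.

Let $x\in\X_0$ and $\theta'<\theta<g(x)$. Write $\theta=sg(x)+(1-s)\theta'$. Follow $\sigma$ until the first $n$ with $\sum_{t<n}w_t\ge s$. Then continue nearly optimally for the threshold $\theta'$ and the remaining weights, normalized to sum 1. The first of these weights tends to 0. Lemma~\ref{lest}(iii) and the constancy of $f$ on the MEC give $f(x,\theta)\le(1-s)f(x,\theta')$. This is (S).

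For the lower bound, let $\Psi(x,r,\zeta):=rW(x,\zeta/r)$ for $r>0$, and let $\Psi(x,0,\zeta):=(-\zeta)^+$. Lemma~\ref{lS} and the bound $W(x,\theta)\le(1-\theta)^+$ show that $\Psi$ is 1-Lipschitz in each of $r$ and $\zeta$. For $x\in\X_0$ and $0\le s\le r$,
\[
\Psi(x,r,\zeta)\le\Psi(x,r-s,\zeta-sg(x)).
\]
Indeed, the left side is 0 if $\zeta\ge rg(x)$, and otherwise the inequality follows from (S) and continuity. For $x\notin\X_0$ it holds up to $2s$. Let $r_t:=\sum_{j\ge t}w_j$ and $\zeta_t:=\theta-\sum_{j<t}w_jg(x_j)$. Since $\zeta_{t+1}$ is known at time $t$, \eqref{lp} gives, for every policy,
\[
\E\Psi(x_t,r_t,\zeta_t)\le\E\Psi(x_{t+1},r_{t+1},\zeta_{t+1})+2w_tP(x_t\notin\X_0).
\]
We sum over $t$ and apply Lemma~\ref{lest}(i):
\[
W(x,\theta)\le\E\Big(\sum_tw_tg(x_t)-\theta\Big)^++2Kw_0\le\E(Z^w-\theta)^++K\sqrt{w_0}+2Kw_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TLP}]
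A greatest feasible function is the unique maximizer of the sum of the variables. The claims about $v^w$ follow from Lemmas~\ref{lD} and~\ref{lU}. By \eqref{cvar}, $C^w(x,\alpha)=\min_{\theta\in[0,1]}\{\theta+f^w(x,\theta)/\alpha\}$. The convergence in Lemma~\ref{lf} is uniform on $[0,1]$, since the functions are 1-Lipschitz. By Lemma~\ref{lS}, the minimum of $\theta+W(x,\theta)/\alpha$ is attained on $\Theta$.
\end{proof}

\section{Large Deviations for Optimally Controlled Chains}\label{s5}

This section proves Theorem~\ref{TLAP}. After rescaling, $c$ takes values in the unit ball of $\R^d$. Replacing $\omega$ by $\omega\mathbf 1_{[0,T]}$ changes the expression under the limit by at most ${\rm Lip}(\varphi)\int_T^\infty\omega$. So we may assume that $\omega$ vanishes after some $T<\infty$. On $[0,T]$ it is nonincreasing, 1-Lipschitz, and at most 1.

Let $\mathcal P=(D,S,U)$ be a partition of $\X$, in which $D$ and $U$ may be empty. Let $\tau$ be the first exit time from $S$. For $x\in S$ and $\lambda\in\R^d$ define
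\[
J_m(x,\lambda):=\min\Big\{\E_x^\pi\big[e^{\lambda\cdot Z_m};\,\tau>m\big]:\ \pi\ \text{is nonrandomized},\ P_x^\pi(\tau\le m,\ x_\tau\in U)=0\Big\},
\]
where $\min\emptyset=\infty$. Thus the DM must avoid $U$, and trajectories entering $D$ are not counted.

\begin{lemma}\label{lrate}
The limit $\Lambda_{\mathcal P}(x,\lambda):=\lim_m m^{-1}\log J_m(x,\lambda)$ exists in $[-\infty,\infty]$. As a function of $\lambda$, it is identically $\infty$, identically $-\infty$, or finite and 1-Lipschitz. In the last two cases all $J_m(x,\lambda)$ are finite.
\end{lemma}
\begin{proof}
Set $J_m:=0$ on $D$ and $J_m:=\infty$ on $U$. On $S$ we have $J_0=1$ and
\[
J_{m+1}(x,\lambda)=\min_{a\in A(x)}\sum_{x':\,p(x'|x,a)>0}p(x'|x,a)e^{\lambda\cdot c(x,a,x')}J_m(x',\lambda).
\]
The sets $\{J_m=0\}$ and $\{J_m=\infty\}$ do not depend on $\lambda$ and increase with $m$. So they are eventually constant. From then on, the vector $\log J_m$ on the remaining set $S'$ evolves by the map
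\[
f\mapsto\Big(\min_a\log\sum_{x'\in S'}p(x'|x,a)e^{\lambda\cdot c(x,a,x')+f(x')}\Big)_{x\in S'}.
\]
Here $a$ ranges over the actions with no successor in $\{J_m=\infty\}$. For $x\in S'$ such actions exist, and each has a successor in $S'$. This map is nonexpansive in the maximum norm and definable in the real exponential field. Theorem~\ref{tA2} gives a finite limit on $S'$. The Lipschitz property follows from $|Z_m|\le m$.
\end{proof}

Let $t<T$. We call $(q,\lambda)\in\R\times\R^d$ an \emph{upper gradient} of a function $f$ at $(t,z)$ if
\[
f(t+s,z+y)\le f(t,z)+qs+\lambda\cdot y+o(s+|y|)\qquad\text{as } s\downarrow0,\ y\to0.
\]
A \emph{lower gradient} is defined by the opposite inequality.

\begin{definition}\label{dsol}
Let $u=(u_x)_{x\in\X}$ be Lipschitz functions on $[0,T]\times\R^d$. Consider all points $(t,z)$ with $t<T$, all partitions $\mathcal P=(D,S,U)$ such that the numbers $u_{x'}(t,z)$, $x'\in S$, have a common value $b$, and all $x\in S$.

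(i) The family $u$ is a \emph{subsolution} if $q+\Lambda_{\mathcal P}(x,\omega(t)\lambda)\ge0$ whenever $u_{x'}(t,z)<b$ for all $x'\in D$ and $(q,\lambda)$ is an upper gradient at $(t,z)$ of every $u_{x'}$, $x'\in S$.

(ii) The family $u$ is a \emph{supersolution} if $q+\Lambda_{\mathcal P}(x,\omega(t)\lambda)\le0$ whenever $u_{x'}(t,z)>b$ for all $x'\in U$ and $(q,\lambda)$ is a lower gradient at $(t,z)$ of every $u_{x'}$, $x'\in S$.
\end{definition}

Part (i) assumes nothing about the values on $U$, and part (ii) assumes nothing about the values on $D$. This allows one partition to serve two different families in the next proof.

\begin{lemma}\label{lcomp}
If $u$ is a subsolution, $\tilde u$ is a supersolution, and $u\le\tilde u$ for $t=T$, then $u\le\tilde u$ everywhere.
\end{lemma}
\begin{proof}
Let $L$ be a common Lipschitz constant. Then $u-\tilde u\le2LT$. Suppose that $u_x-\tilde u_x>0$ somewhere. For a sufficiently small $\mu>0$, the supremum of
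\[
\Phi(x,t,z,t',z'):=u_x(t,z)-\tilde u_x(t',z')-\frac{|t-t'|^2+|z-z'|^2}{2\eta}-2\mu(T-t)-\mu\sqrt{1+|z|^2}
\]
exceeds a positive constant that does not depend on $\eta>0$. Since $\Phi\to-\infty$ as $|z|+|z'|\to\infty$, the supremum is attained at some $(x,t,z,t',z')$. Comparison with $(x,t,z,t,z)$ shows that $|(t,z)-(t',z')|\le2L\eta$. If $t=T$ or $t'=T$, then $\Phi\le2L^2\eta$. Hence $t,t'<T$ for small $\eta$.

For $x'\in\X$ put
\[
\Delta(x'):=u_{x'}(t,z)-u_x(t,z),\qquad\tilde\Delta(x'):=\tilde u_{x'}(t',z')-\tilde u_x(t',z').
\]
Maximality in $x$ means that $\Delta\le\tilde\Delta$. Let
\[
D:=\{\Delta<0\},\qquad S:=\{\Delta=\tilde\Delta=0\},\qquad U:=\X\setminus(D\cup S).
\]
Then $x\in S$. On $U$ we have $0\le\Delta\le\tilde\Delta$, and the two numbers are not both zero. So $\tilde\Delta>0$ on $U$.

For each $x'\in S$, the point $(x',t,z,t',z')$ also maximizes $\Phi$. Put $q:=(t-t')/\eta$, $\lambda:=(z-z')/\eta$, and $\lambda':=\lambda+\mu z/\sqrt{1+|z|^2}$. For all $x'\in S$, the pair $(q-2\mu,\lambda')$ is an upper gradient of $u_{x'}$ at $(t,z)$, and $(q,\lambda)$ is a lower gradient of $\tilde u_{x'}$ at $(t',z')$. Both parts of Definition~\ref{dsol} apply to $\mathcal P=(D,S,U)$:
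\[
q-2\mu+\Lambda_{\mathcal P}(x,\omega(t)\lambda')\ge0\ge q+\Lambda_{\mathcal P}(x,\omega(t')\lambda).
\]
By Lemma~\ref{lrate}, the function $\Lambda_{\mathcal P}(x,\cdot)$ is therefore finite and 1-Lipschitz. Since $|\lambda|\le2L$,
\[
2\mu\le|\omega(t)\lambda'-\omega(t')\lambda|\le\mu+4L^2\eta .
\]
This is false for small $\eta$.
\end{proof}

Let $L$ now be a Lipschitz constant of $\varphi$. For $n=0,1,\ldots$ define
\[
u^\e_x(\e n,z):=\e\log\min_{\pi\in\Pi}\E_x^\pi\exp\Big(\frac1\e\varphi\Big(z+\sum_{j\ge0}w^\e_{n+j}c_j\Big)\Big),
\]
and interpolate linearly in time. These functions are $L$-Lipschitz in $z$. They are also $L$-Lipschitz in time, because $\sum_j|w^\e_{n+j}-w^\e_{n+j+1}|\le\e$. By the Arzel\`a--Ascoli theorem, every sequence $\e\to0$ has a subsequence along which $u^\e$ converges locally uniformly.

\begin{lemma}\label{lcons}
Every such limit $u$ is a subsolution and a supersolution, and $u_x(T,\cdot)=\varphi$ for all $x$.
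\end{lemma}
\begin{proof}
The terminal condition holds because $u_x^\e(\e n,\cdot)=\varphi$ for $\e n\ge T$. Fix $t,z,\mathcal P,x,b,q,\lambda$ as in Definition~\ref{dsol}, and write $\Lambda:=\Lambda_{\mathcal P}(x,\omega(t)\lambda)$. Take a small $s\in(0,T-t)$. Put $n:=\lfloor t/\e\rfloor$, $m:=\lfloor s/\e\rfloor$, $\nu:=\min\{\tau,m\}$, and $Y_k:=\sum_{j<k}w^\e_{n+j}c_j$. Finite-horizon dynamic programming gives
\begin{equation}\label{dpp}
\exp\big(u_x^\e(\e n,z)/\e\big)=\min_\pi\E_x^\pi\exp\big(u^\e_{x_\nu}(\e(n+\nu),z+Y_\nu)/\e\big),
\end{equation}
where the minimum is over nonrandomized policies. On every trajectory,
\begin{equation}\label{freeze}
|Y_\nu|\le s,\qquad|Y_m-\e\omega(t)Z_m|\le s(s+\e).
\end{equation}
Below we first let $\e\to0$ along the subsequence and then let $s\to0$. The errors $o_\e(1)$ and $o(s)$ are uniform over trajectories.

\emph{Subsolution.} We may assume that $\Lambda<\infty$. Choose $\kappa>0$ such that $u_{x'}(t,z)\le b-2\kappa$ on $D$. In \eqref{dpp} use a policy attaining $J_m:=J_m(x,\omega(t)\lambda)$. If $\tau\le m$, then $x_\nu\in D$. The value of $u^\e$ on the right side of \eqref{dpp} is then at most $b-\kappa$, for small $s$ and $\e$. If $\tau>m$, then by \eqref{freeze} and the upper gradient inequality this value is at most
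\[
b+qs+\e\omega(t)\lambda\cdot Z_m+o(s)+o_\e(1).
\]
Therefore
\[
u_x^\e(\e n,z)\le\e\log2+\max\{b-\kappa,\ b+qs+\e\log J_m+o(s)+o_\e(1)\}.
\]
The left side tends to $b$, and $\e\log J_m\to s\Lambda$. Thus $0\le s(q+\Lambda)+o(s)$, and $q+\Lambda\ge0$.

\emph{Supersolution.} Choose $\kappa>0$ such that $u_{x'}(t,z)\ge b+2\kappa$ on $U$, and consider a minimizing policy in \eqref{dpp}. If the event $\{\tau\le m,\ x_\tau\in U\}$ has positive probability, then this probability is at least $p_*^m$. In this case
\[
u_x^\e(\e n,z)\ge b+2\kappa-2Ls-s\log(1/p_*)-o_\e(1),
\]
which is impossible for small $s$ and $\e$. So the policy is admissible in the definition of $J_m$. We keep only the event $\{\tau>m\}$ in \eqref{dpp} and use the lower gradient inequality:
\[
u_x^\e(\e n,z)\ge b+qs+\e\log J_m-o(s)-o_\e(1).
\]
Hence $q+\Lambda\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TLAP}]
By Lemmas~\ref{lcomp} and~\ref{lcons}, all subsequential limits coincide. Thus $u^\e$ converges to the unique family $u$ that is a subsolution and a supersolution and equals $\varphi$ at $t=T$. In particular, $u^\e_x(0,0)\to u_x(0,0)$.
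\end{proof}

\section{Proof of Theorem~\ref{TMAIN}}\label{s6}

We return to costs in $[0,1]$, fix the initial state $x$, and omit it from the notation. Let
\[
F^\e(\theta):=\inf_{\pi\in\Pi}P_x^\pi(Z^\e\ge\theta).
\]
Denote by $I^+(\theta)$ and $I^-(\theta)$ the upper and lower limits of $-\e\log F^\e(\theta)$ as $\e\to0$. These functions are nondecreasing. They are 0 for $\theta\le0$ and infinite for $\theta>1$.

The first lemma bounds both values in terms of $F^\e$. Nature's policy in its proof divides the level in the same way as the decomposition of quantiles in \cite{Hau,LZB}.

\begin{lemma}\label{lsand}
If $F^\e(\theta)>\alpha\ge0$, then $v^\e(\alpha)\ge\theta$. If $\alpha>0$ and $\theta\ge0$, then $C^\e(\alpha)\le\theta+F^\e(\theta)/\alpha$.
\end{lemma}
\begin{proof}
The second claim follows from \eqref{cvar} and $Z^\e\le1$. The first is clear for $\alpha=0$. Let $\alpha>0$. For a history $\xi_t=(x_0,a_0,\ldots,x_t)$, let $F(\xi_t)$ be the infimum over continuation policies of the conditional probability of $\{Z^\e\ge\theta\}$. For every action $a$,
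\[
\bar F(\xi_t,a):=\sum_{x'}p(x'|x_t,a)F(\xi_t,a,x')\ge F(\xi_t).
\]
Let Nature choose $y(x'):=y_tF(\xi_t,a_t,x')/\bar F(\xi_t,a_t)$, or $y(x'):=0$ if $y_t=0$. By induction, $y_t\le F(\xi_t)\le1$, so these choices are feasible. If $y_\infty>0$, then $F(\xi_t)>0$ for all $t$. This implies $\sum_{j<t}w^\e_jc_j+\sum_{j\ge t}w^\e_j\ge\theta$ for all $t$, and hence $Z^\e\ge\theta$. So $\E[y_\infty Z^\e]\ge\alpha\theta$ against every policy of the DM.
\end{proof}

\begin{lemma}\label{lI}
(i) $I^+(\theta')\le I^-(\theta)$ whenever $\theta'<\theta$.

(ii) If $\theta<\hat g$, then $\liminf_{\e\to0}F^\e(\theta)>0$. If $\theta>\hat g$, then $I^-(\theta)>0$.
\end{lemma}
\begin{proof}
(i) For $\varphi_k(z):=-k(\theta-z)^+$, where $k>0$,
\[
F^\e(\theta)\le\inf_\pi\E_x^\pi e^{\varphi_k(Z^\e)/\e}\le F^\e(\theta')+e^{-k(\theta-\theta')/\e}.
\]
Theorem~\ref{TLAP} gives
\begin{equation}\label{IL}
I^-(\theta)\ge-\mathcal L(x,\varphi_k)\ge\min\{I^+(\theta'),\,k(\theta-\theta')\}.
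\end{equation}
Let $k\to\infty$.

(ii) Maximal probabilities of reaching a set are attained by stationary policies \cite[Chapter 10]{BK}. Hence there is $\kappa>0$ such that every policy avoids $\{g<\hat g\}$ forever with probability at least $\kappa$. On this event $Z^\e\ge\hat g-R$ by Lemma~\ref{lest}(i). Markov's inequality for $R$ proves the first claim.

For the second claim, use a stationary policy that reaches $\{g\le\hat g\}$ almost surely, and switch to $\sigma$ at the hitting time $\tau$. The tail of $\tau$ decays geometrically. Since $\sum_t(w_t^\e)^2\le\e$, Lemma~\ref{lest}(ii) and the Azuma--Hoeffding inequality give $F^\e(\theta)\le e^{-\kappa'/\e}$ for some $\kappa'>0$ and all small $\e$.
\end{proof}

By (i), the optimal tail exponent $\lim_{\e\to0}-\e\log F^\e(\theta)$ exists for all but countably many $\theta$. We define $\gamma$ as its inverse:
\[
\gamma(\delta):=\sup\{\theta:I^+(\theta)<\delta\}\quad\text{for }0<\delta\le\infty,\qquad\gamma(0):=\hat g .
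\]

\begin{lemma}\label{lgam}
The function $\gamma$ is nondecreasing and continuous on $[0,\infty]$.
\end{lemma}
\begin{proof}
Monotonicity on $(0,\infty]$ and continuity at $\infty$ follow from the definition. Lemma~\ref{lI}(ii) gives $\gamma(0+)=\hat g$. Let $0<r<1$. On every trajectory,
\[
|Z^{r\e}-Z^\e|\le\rho(r):=\int_0^\infty|r\omega(rs)-\omega(s)|\,ds,
\]
and $\rho(r)\to0$ as $r\to1$. Therefore $F^{r\e}(\theta-\rho(r))\ge F^\e(\theta)$, which implies $I^+(\theta-\rho(r))\le rI^+(\theta)$. Hence $\gamma(r\delta)\ge\gamma(\delta)-\rho(r)$ for all $\delta\in(0,\infty)$. This proves continuity on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TMAIN}]
Consider sequences $\e_k\to0$ and $\alpha_k\to0$ such that $\e_k\log(1/\alpha_k)\to\delta\in[0,\infty]$. We show that
\begin{equation}\label{small}
\lim_kv^{\e_k}(\alpha_k)=\lim_kC^{\e_k}(\alpha_k)=\gamma(\delta).
\end{equation}

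Let $\theta<\gamma(\delta)$. Then $F^{\e_k}(\theta)>\alpha_k$ for large $k$. This follows from $I^+(\theta)<\delta$ if $\delta>0$, and from Lemma~\ref{lI}(ii) if $\delta=0$. By Lemma~\ref{lsand}, $v^{\e_k}(\alpha_k)\ge\theta$.

Let $\theta>\gamma(\delta)$ and $\delta<\infty$. By Lemma~\ref{lgam}, there are $\delta'>\delta$ and $\theta'$ with $\gamma(\delta')<\theta'<\theta$. By Lemma~\ref{lI}(i), $I^-(\theta)\ge I^+(\theta')\ge\delta'$. Thus $F^{\e_k}(\theta)/\alpha_k\to0$, and Lemma~\ref{lsand} gives $\limsup_kC^{\e_k}(\alpha_k)\le\theta$.

Let $\theta>\gamma(\infty)$. In the same way, $I^-(\theta)=\infty$. Fix $T>0$ and let $n:=\lceil T/\e\rceil$. For small $\e$ we have $F^\e(\theta)<p_*^n$. So some nonrandomized policy satisfies $P_x^\pi(\sum_{t<n}w^\e_tc_t\ge\theta)<p_*^n$. Under this policy, each path of length $n$ has probability 0 or at least $p_*^n$. Hence the event has probability 0, and $C^\e(\alpha)\le\theta+\int_T^\infty\omega$ for every $\alpha$. Since $T$ is arbitrary and $v^\e\le C^\e$, formula \eqref{small} is proved.

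For any positive $\alpha_k\to0$, Theorem~\ref{TLP} allows us to choose $\e_k$ so small that $\e_k\log(1/\alpha_k)\to0$, $v^{\e_k}(\alpha_k)-\bar v(\alpha_k)\to0$, and $C^{\e_k}(\alpha_k)-\bar C(\alpha_k)\to0$. By \eqref{small}, both $\bar v$ and $\bar C$ extend continuously to $\alpha=0$ with the value $\hat g$.

Finally, take any $\e_k\to0$ and $\alpha_k\in[0,1]$. Along a subsequence, $\alpha_k\to\alpha$ and $\e_k\log(1/\alpha_k)\to\delta$. If $\alpha=0$, then the errors in Theorem~\ref{TMAIN} tend to 0 by \eqref{small}. If $\alpha>0$, then $\delta=0$, and they tend to 0 by Theorem~\ref{TLP}. This proves uniformity.
\end{proof}

\section{Irreducible MDPs and Examples}\label{s7}

In this section $\omega=\mathbf 1_{[0,1]}$. Let
\[
\Lambda(x,\lambda):=\lim_{N\to\infty}\frac1N\log\min_\pi\E_x^\pi e^{\lambda Z_N}.
\]
This is $\Lambda_{\mathcal P}$ for $\mathcal P=(\emptyset,\X,\emptyset)$. The recursion for $J_m$ shows that each state $x$ has an action all of whose successors $x'$ satisfy $\Lambda(x',\lambda)\le\Lambda(x,\lambda)$. Thus the set of minimizers of $\Lambda(\cdot,\lambda)$ is closed under some stationary policy. In particular, the next corollary applies if all nonrandomized stationary policies define irreducible chains. It recovers the usual duality by means of Hopf's formula \cite{BE}.

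\begin{corollary}\label{cerg}
If $\Lambda(x,\lambda)=\Lambda(\lambda)$ does not depend on $x$ for $\lambda\ge0$, then
\begin{equation}\label{dual}
\gamma(x,\delta)=\inf_{\lambda>0}\frac{\Lambda(x,\lambda)+\delta}{\lambda},\qquad0<\delta<\infty .
\end{equation}
\end{corollary}
\begin{proof}
The minimum of $\E_x^\pi e^{\lambda Z_N}$ is attained by a Markov policy. Chernoff's inequality for this policy proves ``$\le$'' in every MDP.

Let $\theta$ be the right side of \eqref{dual}, and let $k>0$. For all $x$ put
\[
u_x(t,z):=\min_{0\le\lambda\le k}\{\lambda(z-\theta)+(1-t)\Lambda(\lambda)\}.
\]
Then $u_x(1,\cdot)=\varphi_k$. Let $(q,\lambda)$ be an upper gradient at $(t,z)$. Since $u_x$ is concave, $\varphi_k(z+y)\le u_x(t,z)+q(1-t)+\lambda y$ for all $y$. This forces $\lambda\in[0,k]$. Taking $y=\theta-z$ then gives $q+\Lambda(\lambda)\ge0$. In Definition~\ref{dsol}(i) we must have $D=\emptyset$, and so $\Lambda_{\mathcal P}\ge\Lambda$. Thus $u$ is a subsolution. Lemma~\ref{lcomp} gives $\mathcal L(x,\varphi_k)\ge u_x(0,0)\ge-\delta$. Letting $k\to\infty$ in \eqref{IL}, we obtain $I^+(\theta')\le\delta$ for all $\theta'<\theta$. Continuity of $\gamma$ implies $\gamma(x,\delta)\ge\theta$.
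\end{proof}

\begin{example}[A persistent gap, and no uniform value for static CVaR]\label{ex1}
Let $\alpha=1/2$. From the initial state, the process moves with equal probabilities to a state $s$ or to an absorbing state with cost $1/4$ per step. At $s$, a risky action leads to an absorbing state with cost 1 with probability $1/4$, and to an absorbing state with cost 0 otherwise. A safe action leads to an absorbing state with cost $1/2$.

Here $\Theta=\{0,\frac14,\frac12,1\}$, $W^S(s,\cdot)=(\frac14,\frac3{16},0,0)$, and $W^D(s,\cdot)=(\frac14,\frac18,0,0)$. Theorem~\ref{TLP} gives $\bar v=3/8$ and $\bar C=7/16$. So the gap for total costs grows linearly with the horizon.

Now let the safe action cost $1/2$ and keep the process at $s$. Then (S) applies at $s$, and $\bar C=3/8$. This limit is attained by waiting at $s$ for half of the horizon and then taking the risky action. Under any one policy, however, $Z_N/N$ converges almost surely. Given $x_1=s$, the law of the limit is a mixture of the safe and risky outcomes. Therefore
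\[
\lim_N\CVaR_{1/2}(Z_N/N)\ge\min_{0\le\theta\le1}\Big\{\theta+(\tfrac14-\theta)^++\min\big\{(\tfrac12-\theta)^+,\tfrac{1-\theta}4\big\}\Big\}=\frac7{16}.
\]
Thus no policy is nearly optimal for all long horizons, and the CVaR of the pathwise average cost always exceeds $\bar C$.
\end{example}

\begin{example}[Markov policies and formula \eqref{dual} fail]\label{ex2}
We use costs in $[0,2]$. From the initial state, the process moves with equal probabilities to states $s_1$ and $s_2$. At $s_1$ the cost is 2 per step, and the process stays with probability $1/4$. At $s_2$ the cost is 1, and it stays with probability $1/2$. On leaving either state, it enters a decision state. There the safe action leads to an absorbing state with cost 1. The risky action leads to a state $s_3$ with cost 2. The process stays at $s_3$ with probability $1/2$ and otherwise moves to an absorbing state with cost 0. Let $\alpha_N=2^{-2N/3}$.

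Consider the policy that takes the risky action only after more than $N/9$ steps at $s_1$. Up to $O(1/N)$, the average cost can exceed $10/9+\eta$ only if the fractions $r_1$ and $r_3$ of time spent at $s_1$ and $s_3$ satisfy $r_1>1/9$ and $2r_1+2r_3>10/9+\eta$. Then $2r_1+r_3>2/3+\eta/2$. The probability of this event is $O(N^22^{-N(2/3+\eta/2)})=o(\alpha_N)$. So the limiting optimal value is at most $10/9$.

A Markov policy, even if it is randomized and depends on time and on $N$, uses one of the two actions at time $\lfloor N/6\rfloor$ with probability at least $1/2$. If this is the safe action, then arrival from $s_1$ at that time gives average cost $7/6+o(1)$, with probability of order $2^{-N/3}$. If it is the risky action, then arrival from $s_2$, followed by $(1/2-\eta)N$ steps at $s_3$, gives average cost at least $7/6-2\eta+o(1)$, with probability of order $2^{-N(2/3-\eta)}$. Both probabilities exceed $\alpha_N$ for large $N$. Hence Markov policies cannot achieve a limit below $7/6$. By the first paragraph of the proof of Corollary~\ref{cerg}, the right side of \eqref{dual} is also at least $7/6$. The value of the DRMDP is nevertheless asymptotically exact, by Theorem~\ref{TMAIN}.
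\end{example}

\appendix
\section{Results on MDPs and Nonexpansive Maps Used in this Paper}\label{a1}

The first fact is standard in the theory of end components \cite[Chapter 10]{BK}. We include a proof of the form needed here.

\begin{lemma}\label{lA1}
Let $M:=|\X|$. Under every policy, the expected number of times $t$ at which $(x_t,a_t)$ is not internal is at most $Mp_*^{-M}$.
\end{lemma}
\begin{proof}
Partition $\X$ into blocks: the state sets of the MECs and the remaining singletons. We order the blocks so that every noninternal pair has a successor in an earlier block. Suppose that some blocks have been ordered, and that each remaining block has a noninternal pair all of whose successors lie in remaining blocks. Choose one such pair in each remaining block, and take a closed strongly connected class of the resulting graph on blocks. The chosen and internal pairs of this class form an end component that contains a noninternal pair. This is impossible. So some remaining block has no such pair, and we place it next.

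Internal steps do not change the block. Given any past, with probability at least $p_*^M$ all of the next $M$ noninternal steps that occur lead to earlier blocks. In that case fewer than $M$ of them occur. Hence the probability of at least $kM$ noninternal steps is at most $(1-p_*^M)^k$.
\end{proof}

\begin{theorem}[Bolte, Gaubert, and Vigeral \cite{BGV}]\label{tA2}
Let $\Gamma:\R^k\to\R^k$ be nonexpansive for some norm and definable in an o-minimal structure. Then $\Gamma^m(f)/m$ converges as $m\to\infty$ for every $f\in\R^k$.
\end{theorem}

The real exponential field is o-minimal \cite{Wil}. Maps built from real constants, arithmetic operations, $\exp$, $\log$, and finite minima are definable in it.

\end{document}
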